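\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\D}{\mathcal{D}}

\title{A Short Proof of Exact Federated Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact federated unlearning, in which deleting a sample or a client must leave the system distributed as if it had been trained without that data. The main theorem of Tao et al.\ (PVLDB 2024) states that their algorithm \texttt{FATS} supports exact unlearning at both levels, and that $w$ requests cause re-computation with probability at most $w\rho_S$ or $w\rho_C$. We prove this theorem by a one-paragraph induction and a union bound, with no stability lemma and no computation of transported measures. The argument covers both levels, the entire stored state, and sequences of requests made during or after training. It also identifies a point in the published pseudocode on which the theorem depends: a sample-level restart must keep the clients of the interrupted round. Separately, we show that the companion convergence theorem is false as stated, and we prove the same bound under one additional step-size condition.
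\end{abstract}

\section{Introduction}

Federated learning (FL)~\cite{mcmahan} trains a shared model on data that stay with their owners. The model still depends on those data, so honoring the right to be forgotten takes more than erasing a local file. Retraining removes the dependence, but it repeats every round of communication. Tao, Wang, Pan, Yu, Cheng and Wang~\cite{tao} proposed a cheaper solution. Their algorithm \texttt{FATS} samples so sparingly that a given sample or client is unlikely to be used at all. If a deleted item was used, training restarts from its first use.

Their main theorem \cite[Theorem~1]{tao} says that this procedure is exact and rarely re-computes. A proof has to account for three things.

(I) Exactness concerns the joint law of everything that is stored. It is not enough to check the law of each mini-batch.

(II) The restart time is random and is chosen by inspecting the run. Such a choice can bias the part of the run that is kept.

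(III) Sampling has two levels, and the possible mini-batches depend on which clients were drawn.

The proof in \cite{tao} first establishes total variation (TV) stability, using extended product measures and the data processing inequality. It then goes through three claims, on a push-forward measure, a coupling of histories, and the disagreement probability of that coupling. The client level is treated by analogy with the sample level.

\textbf{Our Contributions.} We show that it suffices to look at the \emph{first} random draw.

(I) We prove the main theorem of \cite{tao} (Theorem~\ref{th-unlearning}). If the first draw contains the deleted item, unlearning is retraining. If it does not, it already has the law required by retraining, and induction handles the remaining draws. The complete proof is Appendix~\ref{app-unlearning}. TV stability follows as a consequence.

(II) We examine the companion convergence bound \cite[Theorem~2]{tao}. It cannot be proved as stated, because it fails by an arbitrarily large factor (Proposition~\ref{pr-counter}). We give a short proof of the same bound, with the same constants, under one extra condition (Theorem~\ref{th-convergence}). This part is independent of (I).

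\section{Related Work}

\textbf{Machine unlearning.} The distributional notion of exact deletion goes back to Ginart et al.~\cite{ginart}. Ullah et al.~\cite{ullah} connected it with TV stability and maximal couplings. Their analysis of sub-sampled gradient descent, which transports the mini-batch distribution, is the closest predecessor of the proof in \cite{tao}. They also couple the iterates of noisy SGD step by step. Neel et al.~\cite{neel} maintain a random subsample under deletions by resampling. The only probabilistic fact behind our induction is that a uniform draw conditioned on a subset is uniform on that subset. This is the principle of rejection sampling~\cite{vonneumann}, and it is also used in \cite{ullah,tao}. Neither this fact nor the restart rule is new here. Our contribution is to obtain the whole theorem directly from them.

\textbf{Federated unlearning.} The algorithms and definitions below are those of \cite{tao}. Yin et al.~\cite{yin} recently applied the restart rule to sample deletion in zeroth-order FL and justified it by a coupling analysis. Their algorithm explicitly keeps the clients of the interrupted round. Remark~\ref{rem-clients} shows why this matters.

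\textbf{Federated optimization.} Our convergence proof follows the usual descent and drift analysis of local SGD, given under bounded gradient diversity by Haddadpour and Mahdavi~\cite{hm}. Virtual trajectories for inactive clients are a standard device~\cite{li,wang}. Karimireddy et al.~\cite{scaffold} analyze \texttt{FedAvg} under a step-size condition of the same kind as the one we add.

\section{Preliminaries}

\subsection{Federated Learning}

There are $M$ clients, and client $k$ holds a set $\D_k$ of $N$ samples. We write $\D$ for the whole federated dataset. For a loss $f$ and a model $\theta$ in a Euclidean space, the local and global risks are
\[
F_k(\theta)=\frac1N\sum_{X\in\D_k}f(\theta;X),\qquad F(\theta)=\frac1M\sum_{k=1}^M F_k(\theta).
\]

\subsection{Federated Unlearning}

A learning algorithm $\mathcal L$ returns a \emph{state}, which consists of the final model and all stored records. A request names a \emph{target} $u$, which is a sample or a client. An unlearning algorithm $\mathcal U$ maps a state and a target to a new state.

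\begin{definition}[Exact federated unlearning \cite{tao}]
The pair $(\mathcal L,\mathcal U)$ is \emph{exact} at the sample level (respectively, the client level) if, for every $\D$ and every target sample (respectively, client) $u$, the state $\mathcal U(\mathcal L(\D),u)$ has the same law as $\mathcal L(\D')$. Here $\D'$ is $\D$ with $u$ removed. For a sequence of requests, this is required after each request.
\end{definition}

As in this definition, requests are fixed independently of the randomness of training. A request may also arrive after a fixed step of an unfinished run. Training is then completed on the remaining data.

\section{The Algorithms}

\subsection{The Learning Algorithm: \texttt{FATS}}

\texttt{FATS} starts from a model $\theta^{(0)}$ and runs $R$ rounds of $E$ steps, for a total of $T=RE$ steps. The parameters $\rho_S,\rho_C\in(0,1]$ determine positive integers $K$ and $b$ through
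\begin{equation}\label{eq-rho}
\rho_C=\frac{RK}{M},\qquad \rho_S=\frac{TKb}{MN}.
\end{equation}
Each round proceeds as follows.

\paragraph{STEP 1.} The server fills $K$ slots with independent uniformly random clients and sends them the global model. A client may occupy several slots.

\paragraph{STEP 2.} At each of the $E$ steps, every slot independently draws a uniform $b$-element subset of its client's data. It takes a gradient step of size $\eta$ on the average loss of this mini-batch.

\paragraph{STEP 3.} The average of the $K$ local models becomes the global model.

\medskip
The selected clients, the mini-batches and all local and global models are stored. As in the proofs of \cite{tao}, the values of $K,b,T,E,\eta$ and $\theta^{(0)}$ do not change when data are deleted. Deletions must therefore leave at least one client, and at least $b$ samples at each remaining client.

\subsection{Unlearning Algorithms for \texttt{FATS}}

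Both algorithms remove the target from the data and search the records for it. If it has not been used, the records are left alone. Otherwise a \emph{re-computation} takes place.

\texttt{FATS-SU} finds the first step at which a mini-batch contains the target sample. It keeps all earlier steps and the clients of that round, and resumes training by drawing that step's mini-batches again.

\texttt{FATS-CU} finds the first round in which the target client was selected. It keeps all earlier rounds, and resumes training by drawing that round's clients again.

In both cases the resumed run uses the remaining data and fresh randomness, and the superseded records are erased.

\begin{remark}[The clients must be kept]\label{rem-clients}
The pseudocode of \cite{tao} reloads the selected clients when it restarts inside a round. Read literally, it draws them again when the restart falls on the first step of a round. We keep them in this case too, in agreement with the proof of Claim~1 there, which changes only mini-batches.

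Under the literal reading the sample-level theorem is false. Take $M=N=2$ and $K=b=T=E=1$, and delete a sample of client~1. Retraining selects client~1 with probability $1/2$. If the client is redrawn whenever the target was used, this probability becomes $\frac14+\frac14\cdot\frac12=\frac38$. The same example shows that sample-level exactness fails if one resamples the whole round, as in the coupling of \cite[Appendix~B.2]{tao}, or restarts from the beginning, as in the variant of \cite[Section~5.3.2]{tao}.
\end{remark}

\section{Main Results}

\subsection{Unlearning Guarantees}

{\noindent\bf Notations:} A \emph{sampler} $A$ of length $n$ makes successive draws $h_1,\dots,h_n$. Given the history $h=(h_1,\dots,h_{i-1})$, the draw $h_i$ is uniform on a nonempty finite set $A(h)$. A sampler $A'$ of the same length \emph{restricts} $A$ if $A'(h)\subseteq A(h)$ for every incomplete history $h$ that $A'$ can produce.

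\begin{lemma}\label{le-restart}
Let $A'$ restrict $A$, and fix $0\le m\le n$. Make $m$ draws with $A$, keep the longest prefix that $A'$ can produce, and complete it with fresh draws of $A'$. The result has the law of a run of $A'$.
\end{lemma}

The proof is in Appendix~\ref{app-lemma}. Deleting data restricts the sampler of \texttt{FATS}, and this gives the main theorem of \cite{tao}. Its proof is in Appendix~\ref{app-theorem}.

\begin{theorem}\label{th-unlearning}
The pair (\texttt{FATS}, \texttt{FATS-SU}) is exact at the sample level, and the pair (\texttt{FATS}, \texttt{FATS-CU}) is exact at the client level. The probability that a sequence of $w$ requests causes any re-computation is at most $w\rho_S$ for samples and at most $w\rho_C$ for clients.
\end{theorem}

\begin{remark}[TV stability]
Let $p$ be the probability of re-computation for one request made after training. The states before and after unlearning have the laws of $\mathcal L(\D)$ and $\mathcal L(\D')$, and they agree with probability $1-p$. The TV distance between these laws is therefore at most $p$, which recovers \cite[Lemma~1]{tao}. In fact it equals $p$, because the records contain the target with probability $p$ under the first law and $0$ under the second.
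\end{remark}

\subsection{Convergence Analysis}

{\noindent\bf Notations:} Let $\theta^{(t)}$ be the average of the $K$ local models after step $t$. Put $\Delta=F(\theta^{(0)})-\inf F$, and suppose that $0<\Delta<\infty$. The assumptions of \cite{tao} are as follows, with $L,G>0$ and $\lambda\ge1$.

\begin{assumption}[Smoothness]\label{as-smooth}
Every $\nabla f(\cdot;X)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded local variance]\label{as-var}
At every model and every client, the mini-batch gradient has variance at most $G^2/b$.
\end{assumption}

\begin{assumption}[Bounded heterogeneity]\label{as-het}
If all $M$ clients run local SGD from the global model at the start of a round, their models $y^1,\dots,y^M$ before each local step satisfy
\[
\frac1M\sum_k\|\nabla F_k(y^k)\|^2\le\lambda\Big\|\frac1M\sum_k\nabla F_k(y^k)\Big\|^2 .
\]
\end{assumption}

Set $\Gamma=G^2/(L\Delta\rho_SMN)$ and $\eta_*=1/(L\sqrt\Gamma\,T)$. Theorem~2 of \cite{tao} further assumes $T\ge2\lambda/\sqrt\Gamma$ and $E/T<\frac12\sqrt{\Gamma/\lambda}$. Equivalently,
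\begin{equation}\label{eq-hyp}
\eta_*L\lambda\le\tfrac12,\qquad \eta_*LE\sqrt\lambda<\tfrac12 .
\end{equation}
It asserts that, for $\eta=\eta_*$,
\begin{equation}\label{eq-claimed}
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla F(\theta^{(t)})\|^2\le B_*:=3\sqrt{\frac{LG^2\Delta}{\rho_SMN}}+L\Delta\frac ET\Big(\frac{\rho_CME}{T}+1\Big).
\end{equation}
The proof of Claim~4 there averages over the selected clients while holding the averaged model fixed. Inside a round, however, that model depends on the selected clients. A covariance term is thereby omitted, and it can dominate.

\begin{proposition}\label{pr-counter}
For every $C>0$ there is an instance with $\rho_S,\rho_C\le1$, satisfying Assumptions~\ref{as-smooth}--\ref{as-het} and \eqref{eq-hyp}, for which the left side of \eqref{eq-claimed} at $\eta=\eta_*$ exceeds $CB_*$.
\end{proposition}

The proof is in Appendix~\ref{app-counter}. One more condition controls the covariance, as the next theorem shows. Its proof is in Appendix~\ref{app-convergence}.

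\begin{theorem}\label{th-convergence}
Suppose that Assumptions~\ref{as-smooth}--\ref{as-het} and \eqref{eq-hyp} hold. If $0<\eta\le\eta_*$ and $\kappa:=\eta L\lambda(E-1)/K\le1/64$, then
\begin{equation}\label{eq-repaired}
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla F(\theta^{(t)})\|^2\le\frac{3\Delta}{\eta T}+\frac{\eta^2L^2G^2E(K+1)}{Kb}.
\end{equation}
\end{theorem}

\begin{remark}
(I) By \eqref{eq-rho}, $\eta_*^2=\Delta Kb/(LG^2T)$, so the right side of \eqref{eq-repaired} equals $B_*$ at $\eta=\eta_*$. Hence \eqref{eq-claimed} holds as published whenever $\kappa\le1/64$. This includes each of the cases $E=1$, $K\ge32\sqrt\lambda$, and $\rho_CM\sqrt\Gamma\ge64\lambda$.

\noindent(II) Under \eqref{eq-hyp} alone, the step size $\eta=\eta_*/(32\sqrt\lambda)$ is admissible and gives the bound $32\sqrt\lambda\,B_*$.

\noindent(III) We have not optimized the constant $1/64$. Appendix~\ref{app-counter} shows that it cannot be raised to $16$.
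\end{remark}

\section{Conclusions}

The unlearning theorem for \texttt{FATS} follows from an induction on its random draws and a union bound. The induction applies to any learner whose state is determined by successive uniform draws from sets that shrink under deletion. The convergence bound needs an extra hypothesis, because the clients selected in a round are correlated with the iterates of that round. We leave open whether \eqref{eq-claimed} holds at $\eta=\eta_*$ without this hypothesis if one allows a factor depending on $\lambda$.

\appendix

\section{Proofs for the Unlearning Analysis}\label{app-unlearning}

\subsection{Proof of Lemma~\ref{le-restart}}\label{app-lemma}

\begin{proof}
We induct on $m$, for all pairs of samplers at once. If $m=0$, the result is a fresh run of $A'$. Let $m\ge1$. Conditional on $h_1\notin A'(\varnothing)$, nothing is kept, and the result is again a fresh run of $A'$. Conditional on $h_1\in A'(\varnothing)$, the draw $h_1$ is kept and is uniform on $A'(\varnothing)$, like the first draw of $A'$. Given its value, the rest is the same procedure with $m-1$ draws for the samplers $A(h_1,\cdot)$ and $A'(h_1,\cdot)$, so by induction it has the law of a run of $A'(h_1,\cdot)$. In both cases the result has the law of a run of $A'$.
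\end{proof}

\subsection{Proof of Theorem~\ref{th-unlearning}}\label{app-theorem}

\begin{proof}
\emph{Exactness.} The random choices of \texttt{FATS} on $\D$ form a sampler $A$: each round draws one $K$-tuple of clients, followed by $E$ successive $K$-tuples of mini-batches of those clients. The sampler $A'$ for $\D'$ allows exactly the outcomes that avoid the target, so it restricts $A$. Both unlearning algorithms keep the draws before the first one that contains the target, or all draws made so far if there is none, and continue with $A'$. By Lemma~\ref{le-restart}, the resulting history has the law of a run on $\D'$. The state is a function of the history, so it has the law of $\mathcal L(\D')$. The same argument then applies to the next request, with $\D'$ in place of $\D$.

\emph{Probability of re-computation.} Before the first re-computation, at most $RK$ client slots are filled and at most $TK$ mini-batches are drawn. A re-computation occurs only if one of them contains a target. Below, $j$ counts targets already deleted at the time of a draw, so $j=0$ if all requests follow training.

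For client requests, a slot receives a target with conditional probability $(w-j)/(M-j)\le w/M$. The union bound gives $RKw/M=w\rho_C$.

For sample requests, let client $k$ own $w_k$ of the targets. A slot is given to client $k$ with probability $1/M$. If $j$ of this client's targets are already deleted, a mini-batch of that slot contains a target with conditional probability at most $b(w_k-j)/(N-j)\le bw_k/N$. The union bound gives $TK\sum_k bw_k/(MN)=w\rho_S$.
\end{proof}

\section{Proofs for the Convergence Analysis}

\subsection{Proof of Proposition~\ref{pr-counter}}\label{app-counter}

\begin{proof}
Fix an integer $m\ge1$. For $R\ge1$ set
\[
L=K=b=1,\quad N=2,\quad E=m,\quad T=Rm,\quad M=2T,\quad \lambda=2m^2,\quad \eta=\frac1{4m^2}.
\]
Then $\rho_C=1/(2m)$ and $\rho_S=1/4$. Give half of the clients the sign $s_k=1$ and the others $s_k=-1$. The two samples of client $k$ have the $1$-smooth losses
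\[
-x+\tfrac12\max\{x-\eta T,0\}^2+\tfrac12(y-ms_k)^2\pm Gz,\qquad \theta=(x,y,z)\in\mathbb R^3 .
\]
Start at the origin, so that $\Delta=\eta T+\frac12$. Choose $G^2=\Delta/(\eta^2T)$, which makes $\eta=\eta_*$. The gradient variance is exactly $G^2$. Condition \eqref{eq-hyp} holds because $\eta\lambda=\frac12$ and $\eta E\sqrt\lambda=\sqrt2/4$.

After $t\le T$ steps every local model has $x=\eta t$. Suppose that round $r$ starts with $y=Y_r$. After $i$ local steps, the gradient of $F_k$ at client $k$'s model is
\[
\big(-1,\ (1-\eta)^i(Y_r-ms_k),\ 0\big).
\]
The mean of these vectors has norm at least $1$, and their variance over $k$ is at most $m^2$. Assumption~\ref{as-het} follows, since $1+m^2\le\lambda$.

The selected client has a uniform sign $s$ independent of $Y_r$, and after $i$ steps its model has
\[
y=(1-\eta)^iY_r+\big(1-(1-\eta)^i\big)ms .
\]
Put $p=(1-\eta)^E$. Throughout round $r$ we get $\Ex\|\nabla F\|^2=1+\Ex y^2\ge1+p^2\Ex Y_r^2$. Also
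\[
\Ex Y_{r+1}^2=p^2\,\Ex Y_r^2+(1-p)^2m^2,\qquad\text{so}\qquad \Ex Y_r^2\to m^2\frac{1-p}{1+p}.
\]
This recursion does not depend on $R$. From $1-\eta E\le p\le1/(1+\eta E)$ and $\eta E=1/(4m)$ we obtain $p\ge\frac34$ and $(1-p)/(1+p)\ge1/(8m+1)\ge1/(9m)$. As $R\to\infty$, the left side of \eqref{eq-claimed} therefore has lower limit at least $1+m/16$, whereas
\[
B_*=\frac{3\Delta}{\eta T}+\frac{2\Delta E}{T}\longrightarrow3+\frac1{2m}.
\]
Taking $m$ large, and then $R$ large, proves the proposition. The bound \eqref{eq-claimed} already fails for $m=33$, where $\kappa=(m-1)/2=16$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-convergence}}\label{app-convergence}

\begin{proof}
Define positive numbers $h,\sigma,\varepsilon,\nu$ by
\[
h=\eta L,\qquad \sigma^2=G^2/b,\qquad \varepsilon^2=\Delta/(\eta T),\qquad \nu^2=(1+1/K)h^2E\sigma^2 .
\]
The right side of \eqref{eq-repaired} is $3\varepsilon^2+\nu^2$. From $\eta\le\eta_*$ and \eqref{eq-hyp} we have
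\[
h\lambda\le\tfrac12,\qquad hE\sqrt\lambda\le\tfrac12,\qquad h\sigma^2/K\le\varepsilon^2 .
\]

\emph{Setup.} Let $x$ be the model at the start of a round. Write $\Ex_x$ for expectation given the preceding rounds, and $\Var_xZ=\Ex_x\|Z-\Ex_xZ\|^2$. Conditionally, the $K$ slots are independent copies of the process
\[
y_0=x,\qquad y_{i+1}=y_i-\eta(g_i+\xi_i),\qquad g_i=\nabla F_k(y_i).
\]
Here $k$ is uniform and, given $k$ and the past, $\xi_i$ has mean zero and variance at most $\sigma^2$. Let $\theta_i$ and $v_i$ be the averages of $y_i$ and $g_i$ over the slots.

For the analysis, also run all $M$ clients from $x$ with independent randomness. Call their models $y_i^k$ and put $\bar g_i=\frac1M\sum_k\nabla F_k(y_i^k)$. Then $\bar g_i$ is conditionally independent of $\theta_i$, and $\Ex_x\bar g_i=\Ex_xv_i$.

For random sequences indexed by the rounds and local steps, define
\[
(u,u')=\frac1T\sum_{\text{rounds}}\ \sum_{i=0}^{E-1}\Ex\langle u_i,u_i'\rangle,\qquad |u|=\sqrt{(u,u)} .
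\]
Put $a=|\nabla F(\theta)|$ and $\beta=|\bar g|$. We must show that $a^2\le3\varepsilon^2+\nu^2$. Jensen's inequality and Assumption~\ref{as-het} give $|v|\le|g|\le\sqrt\lambda\,\beta$.

\emph{Descent.} The average of the $K$ noise terms is conditionally centered and has variance at most $\sigma^2/K$. By smoothness,
\[
\Ex F(\theta_{i+1})\le\Ex F(\theta_i)-\eta\,\Ex\langle\nabla F(\theta_i),v_i\rangle+\tfrac12L\eta^2\big(\Ex\|v_i\|^2+\sigma^2/K\big).
\]
Each round starts where the previous one ends, so summing over all steps gives
\begin{equation}\label{eq-descent}
2(\nabla F(\theta),v)\le2\varepsilon^2+h\big(|v|^2+\sigma^2/K\big)\le3\varepsilon^2+\beta^2/2 .
\end{equation}

\emph{Drift.} We have $\Ex\|\sum_{l<i}\xi_l\|^2\le i\sigma^2$ and $\|\sum_{l<i}g_l\|^2\le i\sum_{l<E}\|g_l\|^2$. The average of $i$ over a round is $(E-1)/2$, so the triangle inequality gives
\begin{equation}\label{eq-drift}
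d:=L|y-x|\le h\sqrt{(E-1)/2}\,\big(\sigma+\sqrt{E\lambda}\,\beta\big).
\end{equation}
For a uniform $k$, the model $y_i^k$ is a copy of $y_i$ that is conditionally independent of $\theta_i$ and has the same conditional mean. Hence
\[
\Ex_x\|\nabla F(\theta_i)-\bar g_i\|^2\le\frac{L^2}M\sum_k\Ex_x\|\theta_i-y_i^k\|^2=L^2(1+1/K)\Var_xy_i .
\]
Since $\Var_xy_i\le\Ex_x\|y_i-x\|^2$, it follows that
\begin{equation}\label{eq-error}
e:=|\nabla F(\theta)-\bar g|\le\sqrt{1+1/K}\;d\le(\nu+\gamma\beta)/\sqrt2,
\end{equation}
where $\gamma\ge0$ and $\gamma^2=(1+1/K)h^2E(E-1)\lambda\le\frac14+hE\kappa\le\frac14+\frac1{128}<0.26$.

\emph{Covariance.} By conditional independence and Cauchy--Schwarz,
\begin{align*}
\Ex_x\langle\nabla F(\theta_i),\bar g_i-v_i\rangle
&=\Ex_x\langle\nabla F(\theta_i)-\nabla F(\Ex_x\theta_i),\ \Ex_xv_i-v_i\rangle\\
&\le L\sqrt{\Var_x\theta_i\cdot\Var_xv_i}=\frac LK\sqrt{\Var_xy_i\cdot\Var_xg_i}.
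\end{align*}
Averaging and applying Cauchy--Schwarz again, we get $c:=(\nabla F(\theta),\bar g-v)\le d|g|/K$. Now use \eqref{eq-drift}, the bound $h\sigma^2/K\le\varepsilon^2$, and the inequality $E(E-1)\le2(E-1)^2$ for integers $E\ge1$:
\begin{equation}\label{eq-cov}
2c\le\sqrt{2\kappa}\,\varepsilon\beta+2\kappa\beta^2\le\varepsilon\beta/\sqrt{32}+\beta^2/32 .
\end{equation}

\emph{Conclusion.} Suppose first that $4\beta^2\ge3\varepsilon^2$. Then \eqref{eq-cov} gives $2c\le(1/\sqrt{24}+1/32)\beta^2\le0.24\beta^2$, and \eqref{eq-error} gives $e^2\le\nu^2+0.26\beta^2$. Expanding $e^2$ and using \eqref{eq-descent},
\[
a^2=2(\nabla F(\theta),v)+2c+e^2-\beta^2\le3\varepsilon^2+\nu^2+(0.5+0.24+0.26-1)\beta^2=3\varepsilon^2+\nu^2 .
\]
If instead $4\beta^2<3\varepsilon^2$, then \eqref{eq-error} and $\sqrt2+\gamma<2$ give $a\le\beta+e\le(2\beta+\nu)/\sqrt2$. Therefore $a^2\le4\beta^2+\nu^2\le3\varepsilon^2+\nu^2$.
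\end{proof}

\end{document}
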